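\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\II}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the Cost of Censoring in Nonstochastic Inventory Management}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the repeated newsvendor problem in which demand is an arbitrary sequence in $\{0,\dots,D\}$ and only sales are observed. With $T$ periods, $N$ order levels, and overage and underage cost rates $h$ and $b$, Lugosi, Markakis, and Neu obtained expected regret $D\max\{h,b\}\sqrt T$ up to logarithmic factors in $N$ and $T$. We identify the leading term of the minimax regret, including its constant, and we determine the next term up to a doubly logarithmic factor. Let the order levels span a range $W$ with largest gap $\Delta$, and let $V_T\sim W\sqrt{hbT/(2\pi)}$ be the exact minimax regret when demand is observed. We give an explicit policy that uses sales alone and has expected regret at most $V_T+29\Delta\sqrt{hbT\log(eW/\Delta)}$, for all values of the primitives. Thus the censored and uncensored minimax regrets have ratio tending to one as $\Delta/W\to0$, uniformly in $T$, $h$, and $b$. We then analyze their difference, the cost of censoring. It is of order $\sqrt T$ in every instance, but its coefficient tends to zero as more order levels are added: when all of $0,\dots,D$ may be ordered, its long-horizon value lies between constant multiples of $\sqrt{hbT}/\log D$ and $\sqrt{hbT}\log\log D/\log D$.

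\medskip
\noindent\textbf{Keywords:} repeated newsvendor problem, censored observations, minimax regret, partial monitoring, cost of censoring.
\end{abstract}

\section{Introduction}

A firm that sells a perishable product records its sales, but usually not the customers it turns away. Its inventory decisions therefore determine what it can learn about demand. Lugosi, Markakis, and Neu \cite{LMN} studied this problem with discrete orders and with no probabilistic assumption on the demand sequence. Their main result, Theorem~1 of \cite{LMN}, is that the Exponentially Weighted Forecaster with a suitable cost estimator satisfies
\begin{equation}\label{eq:lmn}
\E[\R(T)]\le 4\beta\sqrt{T\log N\,\log(2\beta TN^3+N+2)}+2\beta\sqrt{T\log N}+1,\qquad \beta=D\max\{h,b\}.
\end{equation}
Here $\R(T)$ is the regret against the best of the $N$ order levels in hindsight. They concluded that censoring inflates the regret by at most logarithmic factors.

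A multiplicative comparison of this kind does not say what a record of lost sales is worth. Even a constant factor would allow that value to grow in proportion to $D$. Our goal is to measure it directly, as the difference between the minimax regrets with and without censoring. This requires a policy that loses nothing in the leading term.

Below we review the related work, describe the methods we build on, and summarize our results.

\subsection{Related Literature}

Huh and Rusmevichientong \cite{HR} obtain $O(\sqrt T)$ regret by online gradient descent. With discrete orders their method needs an indicator of lost sales, which is not available here. Besbes and Muharremoglu \cite{BM} study the effect of censoring when demand is independent and identically distributed. Recent papers treat piecewise stationary stochastic demand \cite{CLYZ,ASU}, and quantify the value of censored samples in offline problems \cite{HS,KM}. All of these assume a stochastic demand model. Levina et al.\ \cite{Lev} allow arbitrary demand sequences, but observe them in full.

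The closest work is \cite{LMN} and its journal version \cite{LMNj}. General results in online learning already remove the logarithm of $T$ from \eqref{eq:lmn}. The problem is a locally observable partial monitoring game, and Lattimore and Szepesv\'ari \cite{LS20} give bounds of order $\sqrt T$, with polynomial dependence on $N$, for nondegenerate games of this type. After the shift of costs used in \cite{LMN}, it is also a problem with a feedback graph of independence number one, so the bound of Zimmert and Lattimore \cite{ZL} gives $O(\beta\sqrt{T\log^3N})$. We know of no earlier result that identifies the leading constant, or that bounds the cost of censoring from below in this model.

\subsection{A Minimax Approach to Dynamic Learning Problems}

For binary prediction with full feedback, Cover \cite{Cov} found the exact minimax strategy. Its potential function is an expectation over a random walk; see \cite{GHP,ZR} for recent treatments, the latter based on Stein's method. Our uncensored benchmark is Cover's argument applied to each increment of inventory, and we claim no novelty for it. With two order levels the censored problem is a version of apple tasting \cite{HLL}. Importance weighting is standard in such problems \cite{ACFS}, and shifting the estimator by a baseline appears in \cite{ZL}. What we add is a way to combine rounding and estimation so that their overhead scales with one gap between order levels, instead of the whole range.

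For long horizons we pass to a Bayesian problem by the minimax theorem, and charge regret to the information gained. This method is due to Russo and Van Roy \cite{RV} and Bubeck et al.\ \cite{BDKP}, and was extended to general potentials in \cite{LS19,ZL}. Differential inequalities are used for asymptotic regret bounds under partial monitoring in \cite{BEZ}. Our contribution here is a reduction to a one-dimensional inequality, and a solution that departs from the uncensored one only near the boundary.

\subsection{Main Contributions}

Let $W$ be the range of the order levels, $\Delta$ their largest gap, and $\Delta_1$ their lowest gap. Let $\R_T^*$ and $V_T$ be the minimax regrets with and without censoring.
\begin{itemize}
\item[(1)] We give an explicit policy with expected regret at most $V_T+29\Delta\sqrt{hbT\log(eW/\Delta)}$ (Theorem~\ref{thm:main}). It follows that $\R_T^*/V_T\to1$ as $\Delta/W\to0$, uniformly in $T,h,b$. A second tuning gives $3W\sqrt{hbT}$, which is below \eqref{eq:lmn} in every instance.
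\item[(2)] We show that censoring is never free. For long horizons, $\R_T^*-V_T$ is at least a constant times $\Delta_1\sqrt{hbT}/\log(eW/\Delta_1)$ (Theorem~\ref{thm:lower}).
\item[(3)] We show that for long horizons $\R_T^*-V_T$ is at most a constant times $\Delta\sqrt{hbT}\log\log(W/\Delta)/\log(W/\Delta)$ once $W/\Delta$ is large (Theorem~\ref{thm:upper}). For equally spaced levels this matches (2) up to the factor $\log\log N$.
\end{itemize}

\subsection{Outline of the Paper}

Section 2 describes the model, the uncensored benchmark, and our policy. Section 3 treats the cost of censoring over long horizons, and Section 4 lists open questions. The longer proofs are in the appendix.

\section{Inventory Management with Censored Demand Data}

\subsection{Problem Formulation}

The model is that of \cite{LMN}. The order levels form a set $\I=\{i_0<i_1<\dots<i_n\}\subseteq\{0,\dots,D\}$, with $N=n+1\ge2$. The demands $d_1,\dots,d_T\in\{0,\dots,D\}$ are fixed in advance. In period $t$ the manager orders $I_t\in\I$, possibly at random, observes the sales $\min\{I_t,d_t\}$, and incurs the cost
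\[
c(I_t,d_t)=h(I_t-d_t)^++b(d_t-I_t)^+,\qquad h,b>0.
\]
She knows $\I,h,b$, and $T$. Her regret and the minimax regret are
\[
\R(T)=\sum_{t=1}^Tc(I_t,d_t)-\min_{i\in\I}\sum_{t=1}^Tc(i,d_t),\qquad \R_T^*=\inf_{\text{policies}}\ \max_{d_1,\dots,d_T}\E[\R(T)].
\]
We write $V_T$ for the same minimax value when $d_t$ is revealed after each period, so that $V_T\le\R_T^*$. Throughout,
\[
\Delta_j=i_j-i_{j-1},\quad \Delta=\max_j\Delta_j,\quad W=i_n-i_0,\quad \rho=\frac h{h+b},\quad \sigma^2=\rho(1-\rho).
\]
Note that $(h+b)\sigma=\sqrt{hb}$. We write $\E_t$, $\P_t$, and $\Cov_t$ for conditioning on the orders and sales before period $t$.

\subsection{Feedback Structure and the Uncensored Benchmark}

We call the inventory between $i_{j-1}$ and $i_j$ \emph{layer} $j$. The fraction of this layer that would be sold in period $t$ is
\[
y_{jt}=\frac{\min\{i_j,d_t\}-\min\{i_{j-1},d_t\}}{\Delta_j}\in[0,1].
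\]
It is nonincreasing in $j$, and it is observed whenever $I_t\ge i_j$. Since $c(i,d)=hi+bd-(h+b)\min\{i,d\}$, ordering $I_t$ instead of $i_0$ saves $(h+b)G_t$, where
\[
G_t=\sum_{j=1}^n\Delta_j\II{I_t\ge i_j}(y_{jt}-\rho).
\]
Let $X_j(t)=\sum_{s\le t}(y_{js}-\rho)$. This is also nonincreasing in $j$, so the best fixed level stocks exactly the layers with $X_j(T)>0$. Therefore
\begin{equation}\label{eq:layers}
\frac{\R(T)}{h+b}=\sum_{j=1}^n\Delta_jX_j(T)^+-\sum_{t=1}^TG_t.
\end{equation}

Let $S_\tau$ be a $\mathrm{Binomial}(\tau,\rho)$ variable minus its mean. Given a convex function $\phi_0$ with slopes in $[0,1]$, define
\[
\phi_\tau(x)=\E[\phi_0(x+S_\tau)],\qquad p_\tau(x)=\phi_\tau(x+1-\rho)-\phi_\tau(x-\rho).
\]
Then $p_\tau$ is nondecreasing with values in $[0,1]$, and $\phi_{\tau+1}(x)=\phi_\tau(x-\rho)+\rho\,p_\tau(x)$. By convexity,
\begin{equation}\label{eq:pot}
\phi_\tau(x+y-\rho)-\phi_{\tau+1}(x)\le p_\tau(x)(y-\rho),\qquad y\in[0,1].
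\end{equation}

\begin{lemma}[Uncensored Benchmark]\label{lem:full}
We have $V_T=(h+b)W\,\E[S_T^+]$. In particular $V_T\le\frac12W\sqrt{hbT}$ and $V_T/\sqrt{hbT}\to W/\sqrt{2\pi}$. With $v=\sigma^2T$,
\[
\tfrac14\min\{v,\sqrt v\}\le\frac{V_T}{(h+b)W}\le\min\{v,\sqrt v\}.
\]
\end{lemma}

\begin{proof}
Let the demands be independent, equal to $i_n$ with probability $\rho$ and to $i_0$ otherwise. Every policy has $\E[G_t]=0$, and every $X_j(T)$ is distributed as $S_T$, so \eqref{eq:layers} gives the lower bound on $V_T$. For the upper bound take $\phi_0(x)=x^+$ and order so that $I_t\ge i_j$ has conditional probability $p_{T-t}(X_j(t-1))$. This is possible because these numbers are nonincreasing in $j$. Summing \eqref{eq:pot} over periods and layers bounds the expectation of \eqref{eq:layers} by $W\phi_T(0)$.

The limit follows from the central limit theorem. Also $\E[S_T^+]=\frac12\E|S_T|\le\frac12\sqrt v$ and $\E[S_T^+]\le T\,\E[S_1^+]=v$. Finally, $\E[S_T^4]\le3v^2+v$, so H\"older's inequality gives $\E|S_T|\ge v/\sqrt{3v+1}$.
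\end{proof}

\subsection{The Layered Potential Forecaster}

The uncensored policy above may randomize over the whole range of order levels. Our policy keeps its mean order, but randomizes only between the two adjacent levels. All lower layers are then observed exactly, and one importance-weighted estimate serves for all higher layers.

The Layered Potential Forecaster (LPF) has parameters $\delta\in[0,1]$ and $\eta,\lambda_1,\dots,\lambda_T>0$. It uses the terminal potential
\[
\phi_0(x)=(1-\delta)x^++\frac\delta\eta\log(1+e^{\eta x}),
\]
and maintains estimates $\wt X_j(t)$, with $\wt X_j(0)=0$. In period $t$ it proceeds as follows.
\begin{enumerate}
\item Let $p_j=p_{T-t}(\wt X_j(t-1))$. Choose $k\in\{1,\dots,n\}$ and $\theta\in[0,1]$ with $i_0+\sum_j\Delta_jp_j=i_{k-1}+\theta\Delta_k$. Let $s=\Delta_k^{-1}\sum_{j\ge k}\Delta_jp_j$.
\item Order $i_k$ with probability $q$ and $i_{k-1}$ otherwise, where
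\[
q=\min\{1,\theta+\lambda_t\}\ \text{ if }h<b,\qquad q=(\theta-\lambda_t)^+\ \text{ if }h\ge b.
\]
\item If the sales are below $i_{k-1}$, then $d_t$ is known; set $\wt y_{jt}=y_{jt}$ for all $j$. Otherwise set $\wt y_{jt}=1$ for $j<k$ and $\wt y_{jt}=\xi$ for $j\ge k$, where
\[
\xi=y^\circ+\frac{\II{I_t=i_k}}q\,(y_{kt}-y^\circ),\qquad y^\circ=\II{s\ge q},
\]
and $\xi=1$ if $q=0$.
\item Update $\wt X_j(t)=\wt X_j(t-1)+\wt y_{jt}-\rho$.
\end{enumerate}
Each $p_j$ is a binomial average with at most $T$ terms, so a period takes $O(NT)$ operations. The definitions in Step~1 give
\begin{equation}\label{eq:slack}
\Delta_k(s-\theta)=\sum_{j<k}\Delta_j(1-p_j)\ge0.
\end{equation}
The right-hand side measures what is gained by concentrating the order near its mean. This gain pays for applying the single estimate $\xi$ to many layers.

\begin{lemma}[Bias of the Estimator]\label{lem:bias}
For all $j$ and $t$, $\E_t[\wt y_{jt}]\ge y_{jt}$.
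\end{lemma}

\begin{proof}
The estimates are exact if $d_t<i_{k-1}$ or $j<k$. Otherwise $\E_t[\xi]$ equals $y_{kt}$ if $q>0$ and equals $1$ if $q=0$. In both cases it is at least $y_{jt}$ for $j\ge k$.
\end{proof}

Since $\xi$ can leave $[0,1]$, we need the slopes of the potential to vary slowly. We call the parameters \emph{admissible} if
\begin{equation}\label{eq:adm}
p_{T-t}(x+1)\le e^{\lambda_t}p_{T-t}(x)\qquad\text{for all real $x$ and all $t$ with }\lambda_t<1.
\end{equation}

\begin{lemma}[Overhead of One Period]\label{lem:step}
With admissible parameters, in every period
\[
\sum_j\Delta_j\,\E_t\big[\phi_{T-t}(\wt X_j(t))-\phi_{T-t+1}(\wt X_j(t-1))\big]\le\E_t[G_t]+2\sigma^2\Delta\lambda_t.
\]
\end{lemma}

\begin{lemma}[Admissibility]\label{lem:adm}
Let $\delta\in(0,1]$ and $L=\sqrt{\log(e/\delta)}$. The parameters $\eta=1/(\sigma\sqrt T)$ and $\lambda_t=7L/(\sigma\sqrt{T-t+1})$ are admissible.
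\end{lemma}

Both lemmas are proved in the appendix. We can now state the main result.

\begin{theorem}\label{thm:main}
Consider the repeated newsvendor problem with censored demand, and let $L=\sqrt{\log(eW/\Delta)}$. On every demand sequence, the LPF policy with parameters
\[
\delta=\frac\Delta W,\qquad\eta=\frac1{\sigma\sqrt T},\qquad\lambda_t=\frac{7L}{\sigma\sqrt{T-t+1}}
\]
satisfies
\begin{equation}\label{eq:main}
\E[\R(T)]\le V_T+29\,\Delta\sqrt{hbT\log(eW/\Delta)}.
\end{equation}
With $\delta=1$ and $\eta=\lambda_t=\sqrt{W\log2/(2\sigma^2\Delta T)}$ it satisfies
\begin{equation}\label{eq:main2}
\E[\R(T)]\le V_T+2.4\sqrt{W\Delta\,hbT}\le3W\sqrt{hbT}.
\end{equation}
Moreover, for all $T,h,b$, and $\I$,
\begin{equation}\label{eq:ratio}
1\le\frac{\R_T^*}{V_T}\le1+116\,\frac\Delta W\sqrt{\log(eW/\Delta)}.
\end{equation}
\end{theorem}

\begin{proof}
See the appendix.
\end{proof}

The right-hand side of \eqref{eq:lmn} exceeds $3.9\beta\sqrt T$, while $W\sqrt{hb}\le\beta$. So \eqref{eq:main2} is smaller in every instance. It contains no logarithm, and it replaces $\max\{h,b\}$ by $\sqrt{hb}$. Together with Lemma~\ref{lem:full}, \eqref{eq:ratio} shows that $\R_T^*$ is within universal constant factors of $W\min\{\sqrt{hbT},\,hbT/(h+b)\}$.

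The stronger statement is \eqref{eq:main}, whose first term is the exact uncensored optimum. When $\I=\{0,\dots,D\}$, that term is asymptotically $D\sqrt{hbT/(2\pi)}$, and the second is only $29\sqrt{hbT\log(eD)}$.

\section{The Cost of Censoring over Long Horizons}

We now fix $\I,h,b$ and study the difference $\R_T^*-V_T$ as $T$ grows. Let
\[
\underline\Gamma=\liminf_{T\to\infty}\frac{\R_T^*-V_T}{\sqrt{hbT}},\qquad\overline\Gamma=\limsup_{T\to\infty}\frac{\R_T^*-V_T}{\sqrt{hbT}}.
\]

\subsection{A Lower Bound}

Ordering $i_0$ reveals nothing when demand is at least $i_0$. The market can exploit this near the end of the horizon, on paths where low orders have done well. The manager must then either pay to watch for a recovery in demand, or risk missing it.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ such that, for all $\I,h,b$,
\[
\underline\Gamma\ge\frac{c_0\,\Delta_1}{\log(eW/\Delta_1)}.
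\]
\end{theorem}

\begin{proof}
See the appendix.
\end{proof}

\subsection{An Upper Bound}

Censoring matters only when the manager's mean order is within one gap of the lowest level that is still plausible. The next lemma makes this precise. The index $a$ stands for that lowest level, and $r_a(x)$ is the probability of observing layer $a+1$ when a mean order $x$ is rounded at random.

\begin{lemma}[Verification]\label{lem:ver}
For $a=0,\dots,n-1$, let $H_a:[i_a,i_n]\to[0,\infty)$ be continuous, and let $r_a(x)=\min\{1,(x-i_a)/\Delta_{a+1}\}$. Suppose that
\begin{itemize}
\item[(i)] $H_{a'}\le H_a$ on $[i_{a'},i_n]$ whenever $a'>a$;
\item[(ii)] on $(i_a,i_n)$ the function $H_a$ is positive, $C^1$, and piecewise $C^2$, with $-H_aH_a''\ge1/r_a$.
\end{itemize}
Then $\limsup_{T\to\infty}\R_T^*/\sqrt{hbT}\le\max H_0$.
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

Without censoring one would have $r_a=1$. The solution of $-HH''=1$ that vanishes at both ends of the range has maximum $W/\sqrt{2\pi}$, in agreement with Lemma~\ref{lem:full}. We show that widening the range by a small fraction of one gap is enough to absorb the factor $1/r_a$.

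\begin{theorem}\label{thm:upper}
For every $\zeta>0$ there is a constant $K_\zeta$ such that, for all $h,b$ and all $\I$ with $W/\Delta\ge K_\zeta$,
\[
\overline\Gamma\le\frac{1+\zeta}{2\sqrt{2\pi}}\;\Delta\;\frac{\log\log(W/\Delta)}{\log(W/\Delta)}.
\]
\end{theorem}

\begin{proof}
See the appendix.
\end{proof}

For $\I=\{0,\dots,D\}$ and large $D$, the two theorems give
\[
\frac{c_0}{\log(eD)}\le\underline\Gamma\le\overline\Gamma\le\Big(\frac1{2\sqrt{2\pi}}+o(1)\Big)\frac{\log\log D}{\log D}.
\]
The regret itself grows linearly in $D$, yet the part of it that is due to censoring tends to zero on the scale $\sqrt{hbT}$. Over long horizons, observing all lost sales is worth less than lowering the largest order level by one unit.

\section{Concluding Remarks}

Three questions remain open. First, Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by a factor $\log\log N$ for equally spaced levels, and we do not know which is closer to the truth. Second, Theorem~\ref{thm:upper} lets $T$ grow with $\I$ fixed, and its proof does not produce an explicit policy. The explicit bound that we have for all horizons is the weaker \eqref{eq:main}. Third, our guarantees concern expected regret against a fixed order level. It would be interesting to know whether censoring also preserves the leading constant for the tracking regret and the multi-retailer problem of \cite{LMN}.

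\section*{Appendix: Proofs of Main Results}

\subsection*{Proof of Lemma \ref{lem:step}}

We drop the index $t$ and put $\tau=T-t$. Define $\chi(u)=\int_0^ue^{\lambda\lfloor z\rfloor}\,dz$ for real $u$, so that $\chi(u)=u$ on $[0,1]$. We claim that for all $x$ and $j$,
\begin{equation}\label{eq:chi}
\phi_\tau(x+\wt y_j-\rho)-\phi_{\tau+1}(x)\le p_\tau(x)\big(\chi(\wt y_j)-\rho\big).
\end{equation}
If $q\in\{0,1\}$, then $\wt y_j\in[0,1]$ and this is \eqref{eq:pot}. If $0<q<1$, then $|q-\theta|=\lambda<1$, so \eqref{eq:adm} applies. The convex function $F(u)=\phi_\tau(x+u-\rho)$ lies below its linear interpolation at the integers, which has slope $p_\tau(x+i)$ on $[i,i+1]$. This slope is at most $e^{\lambda i}p_\tau(x)$ for $i\ge0$, and at least $e^{\lambda i}p_\tau(x)$ for $i<0$. Hence $F(u)-F(0)\le p_\tau(x)\chi(u)$ for all $u$, which gives \eqref{eq:chi}.

From $z-1\le\lfloor z\rfloor\le z$ we also obtain
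\begin{align}
\chi(u)&\le\frac{e^{\lambda u}-1}\lambda\le u+\lambda u^2, &&0\le u\le1/\lambda,\label{eq:up}\\
1-\chi(1-u)&\ge\frac{1-e^{-\lambda u}}\lambda\ge\frac u{1+\lambda u}, &&u\ge0.\label{eq:down}
\end{align}

By \eqref{eq:chi} it suffices to bound $\mathcal E=\sum_j\Delta_jp_j(\E_t[\chi(\wt y_j)]-\rho)-\E_t[G_t]$. In both branches of Step~3 we have $\wt y_j=y_j$ for $j<k$. Using the definition of $k$ and $\theta$,
\[
\mathcal E=\rho\Delta_k(q-\theta)-\sum_{j<k}\Delta_j(1-p_j)y_j+\sum_{j\ge k}\Delta_jp_j\E_t[\chi(\wt y_j)]-q\Delta_ky_k.
\]
If $d_t<i_{k-1}$, the last two terms vanish, so $\mathcal E\le\rho\Delta_k(q-\theta)$. Otherwise write $y=y_k$. By \eqref{eq:slack},
\[
\mathcal E=\Delta_k\big(\rho(q-\theta)+B\big),\qquad B=\theta-qy-s\big(1-\E_t[\chi(\xi)]\big).
\]
We show that $B\le(\theta-q)^+$, recalling that $s\ge\theta$.
\begin{itemize}
\item If $q=0$, then $\xi=1$ and $B=\theta$.
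\item If $q=1$, then $\xi=y$ and $B\le\theta-y-\theta(1-y)\le0$.
\item If $0<q<1$ and $s\ge q$, then $\xi=1-(1-y)/q$ with probability $q$, and $\xi=1$ otherwise. By \eqref{eq:down},
\[
1-\E_t[\chi(\xi)]\ge(1-y)\,\frac q{q+\lambda}.
\]
When $q=\theta-\lambda$ we have $s\ge q+\lambda$, so $B\le\theta-qy-q(1-y)=\theta-q$. When $q=\theta+\lambda$ we have $sq/(q+\lambda)\ge q^2/(q+\lambda)\ge q-\lambda=\theta$, so $B\le\theta-qy-\theta(1-y)\le0$.
\item If $0<q<1$ and $s<q$, then $q=\theta+\lambda$. Now $\xi=y/q\le1/\lambda$ with probability $q$, and $\xi=0$ otherwise. By \eqref{eq:up}, $\E_t[\chi(\xi)]\le y+\lambda y/q$. Hence $B\le\theta-qy-\theta(1-y)+\lambda y=0$.
\end{itemize}
In all cases $\mathcal E\le\Delta_k\big(\rho(q-\theta)^++(1-\rho)(\theta-q)^+\big)$. By Step~2, this is at most $\Delta\lambda\min\{\rho,1-\rho\}\le2\sigma^2\Delta\lambda$. \qed

\subsection*{Proof of Lemma \ref{lem:adm}}

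Fix $t$ with $\lambda=\lambda_t<1$. Put $\tau=T-t$, $S=S_{\tau+1}$, $v=(\tau+1)\sigma^2$, and $\mu=L/\sqrt v=\lambda/7$. Then $\eta\le1/\sqrt v\le\mu<1/7$. Define
\[
\ell(x)=\int_0^1\frac{du}{1+e^{-\eta(x-\rho+u)}}.
\]
Then $\ell(x+u)\le e^{\eta|u|}\ell(x)$ for all $x,u$. Since $\II{z>0}\le2/(1+e^{-\eta z})$, we have $\delta\ell\le p_0\le2\ell$.

Fix $x$, let $z=x+\rho$, and let $\bar p=\E[p_0(z+S)]$. Since $p_\tau(x)=\E[p_0(x+S_\tau)]$, the number $\bar p$ is an average of $p_\tau(x)$ and $p_\tau(x+1)$, so $\bar p\le p_\tau(x+1)$. By Jensen's inequality,
\[
\bar p\ge\delta\ell(z)e^{-\eta\E|S|}\ge\frac\delta e\,\ell(z)=e^{-L^2}\ell(z).
\]
Writing $S$ as a sum of $\tau+1$ centered Bernoulli variables and conditioning on each in turn gives the binomial Stein identity
\[
v\big(p_\tau(x+1)-p_\tau(x)\big)=\E[S\,p_0(z+S)].
\]

The inequality $e^u\le1+u+0.6u^2$ for $|u|\le1/2$ yields $\E[e^{2\mu S}]\le e^{2.4L^2}$. Let $K=3.4\mu v$, so that $\mu K=3.4L^2$. On the event $S>K$ we have $p_0(z+S)\le2\ell(z)e^{\mu S}$ and $S-K\le e^{\mu(S-K)}/(e\mu)$. Therefore
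\[
\E[S\,p_0(z+S)]\le K\bar p+\frac{2\ell(z)}{e\mu}e^{-\mu K}\E[e^{2\mu S}]\le\Big(K+\frac2{e\mu}\Big)\bar p.
\]
We divide by $v$ and use $\mu^2v=L^2\ge1$ to get
\[
p_\tau(x+1)-p_\tau(x)\le(3.4+2/e)\,\mu\,\bar p\le0.6\lambda\,p_\tau(x+1).
\]
The lemma follows because $1-0.6\lambda\ge e^{-\lambda}$ on $[0,1]$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

We have $x^+\le\phi_0(x)\le x^++\delta\log2/\eta$. By Lemma~\ref{lem:bias} and Jensen's inequality, $\E[\phi_0(\wt X_j(T))]\ge X_j(T)^+$. For admissible parameters, summing Lemma~\ref{lem:step} over $t$ gives
\[
\sum_j\Delta_jX_j(T)^+-W\phi_T(0)\le\sum_t\E[G_t]+2\sigma^2\Delta\sum_t\lambda_t.
\]
By \eqref{eq:layers} and Lemma~\ref{lem:full},
\begin{equation}\label{eq:master}
\E[\R(T)]\le V_T+(h+b)\Big(\frac{W\delta\log2}\eta+2\sigma^2\Delta\sum_{t=1}^T\lambda_t\Big).
\end{equation}

The first tuning is admissible by Lemma~\ref{lem:adm}, and has $\sum_t\lambda_t\le14L\sqrt T/\sigma$. The last term of \eqref{eq:master} is then at most $(\log2+28L)\Delta\sqrt{hbT}$, which proves \eqref{eq:main}.

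For the second tuning, $p_0$ equals the function $\ell$ of the previous proof, so \eqref{eq:adm} holds with $\lambda_t=\eta$. The last term of \eqref{eq:master} equals $2\sqrt{2\log2}\sqrt{W\Delta hbT}$. Together with $V_T\le\frac12W\sqrt{hbT}$, this proves \eqref{eq:main2}.

If $\sigma^2T\ge1$, then $V_T\ge\frac14W\sqrt{hbT}$, and \eqref{eq:ratio} follows from \eqref{eq:main}. If $\sigma^2T<1$, take $\delta=0$ and $\lambda_t=1$, for which \eqref{eq:adm} is vacuous. The last term of \eqref{eq:master} is then $2(h+b)\sigma^2T\Delta\le8V_T\Delta/W$, by Lemma~\ref{lem:full}. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

We use random demands in $\{i_0,i_n\}$, chosen independently of the manager's actions. Let $y_t=\II{d_t=i_n}$ and $X(t)=\sum_{s\le t}(y_s-\rho)$. Then \eqref{eq:layers} becomes
\[
\frac{\R(T)}{h+b}=WX(T)^+-\sum_t(I_t-i_0)(y_t-\rho).
\]
The manager observes $y_t$ if $I_t>i_0$, and learns nothing otherwise. Set
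\[
u=\sigma\sqrt T,\quad M=2\log\frac{1024W}{\Delta_1},\quad\tau=\lfloor T/M\rfloor,\quad\mu=\frac{8u}\tau,\quad\kappa=\frac{\Delta_1}{1024MW}.
\]
Note that $\mu\to0$ as $T\to\infty$. All $o(\cdot)$ terms below are uniform over policies.

In the \emph{reference} scheme all $y_t$ are independent Bernoulli$(\rho)$ variables, and every policy has expected regret $V_T$. The \emph{modified} scheme differs only in the last $\tau$ periods, and only on the event $A=\{-2u\le X(T-\tau)\le-u\}$. On $A$, the remaining $y_t$ are independent Bernoulli$(\rho+\mu)$ with probability $\kappa$, and independent Bernoulli$(\rho-\mu)$ otherwise. Since $M>13$, the central limit theorem gives $\P(A)\ge0.1$ for large $T$.

Condition on the demands and orders of the first $T-\tau$ periods, and suppose that $A$ holds. We compare the conditional expectations of
\[
Z=WX(T)^+-\sum_{t>T-\tau}(I_t-i_0)(y_t-\rho)
\]
in the two schemes. Let $\mathcal N$ be a standard normal variable. In the reference scheme, the central limit theorem and $x^+\le e^{Mx}/M$ show that this expectation is at most
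\[
W\,\E(S_\tau-u)^+=Wu\,\E\big(\mathcal N/\sqrt M-1\big)^++o(u)\le\frac{Wu\,e^{-M/2}}M+o(u)=\frac{\Delta_1u}{1024M}+o(u).
\]

For the modified scheme, let $Q$ count the last $\tau$ periods in which $I_t>i_0$, and let $\E_+$ and $\E_-$ refer to its two branches. In the first branch $\E_+[X(T)^+]\ge\mu\tau-2u$. Hence the conditional expectation of $Z$ is at least
\begin{equation}\label{eq:trap}
-2\kappa Wu+\kappa W\mu\big(\tau-\E_+[Q]\big)+(1-\kappa)\Delta_1\mu\,\E_-[Q].
\end{equation}
The last two terms are nonnegative. If $\E_-[Q]\ge\sigma^2/(16\mu^2)$, the last one is at least
\[
\frac{\Delta_1\sigma^2}{32\mu}=(1-o(1))\frac{\Delta_1u}{256M}.
\]
Otherwise $\E_-[Q]\le\tau/1024$. By the chain rule, the Kullback--Leibler divergence between the laws of the manager's orders and observations in the two branches is
\[
\E_-[Q]\cdot\KL\big(\mathrm{Ber}(\rho-\mu)\,\|\,\mathrm{Ber}(\rho+\mu)\big)=\E_-[Q]\,\frac{(2+o(1))\mu^2}{\sigma^2}\le\frac18+o(1).
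\]
Pinsker's inequality then gives $\E_+[Q]\le\E_-[Q]+(\frac14+o(1))\tau\le\tau/2$. So the middle term of \eqref{eq:trap} is at least $4\kappa Wu=\Delta_1u/(256M)$.

In either case \eqref{eq:trap} is at least $\Delta_1u/(512M)-o(u)$. The two schemes agree before the last $\tau$ periods and off $A$, so
\[
\R_T^*-V_T\ge(h+b)\,\P(A)\Big(\frac{\Delta_1u}{1024M}-o(u)\Big).
\]
Thus $\underline\Gamma\ge\Delta_1/(10240M)$. Finally, $M\le14\log(eW/\Delta_1)$. \qed

\subsection*{Proof of Lemma \ref{lem:ver}}

There are finitely many demand sequences and finitely many deterministic policies. By the minimax theorem it suffices to bound the expected regret of a suitable policy for each prior on demand sequences, uniformly over priors. In this proof, expectations include the prior. Fix $\kappa,\eps\in(0,1/4)$. Constants in $O(\cdot)$ depend only on $\I$ and $\kappa$.

\medskip\noindent\textbf{Step 1: The policy.} Let $U$ be the best level in hindsight, with ties broken by a fixed rule. Put
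\[
U_j=\II{U\ge i_j},\qquad p_{jt}=\E_t[U_j],\qquad m_t=\E_t[U],\qquad\bar y_{jt}=\E_t[y_{jt}].
\]
Both $p_{jt}$ and $\bar y_{jt}$ are nonincreasing in $j$. Using fresh randomness in each period, the manager orders
\begin{itemize}
\item with probability $\kappa$, a sample from the posterior law of $U$;
\item with probability $\kappa$, exactly the layers with $\bar y_{jt}>\rho$;
\item with probability $1-2\kappa$, one of the two levels adjacent to $m_t$, with mean $m_t$.
\end{itemize}
Let $C_t=\sum_j\Delta_j\Cov_t(U_j,y_{jt})$. Given the history, $I_t$ is independent of the demands. Hence $\E[\R(T)]=(h+b)\sum_t\E[R_t]$, where
\[
R_t=C_t+\sum_j\Delta_j\big(p_{jt}-\P_t(I_t\ge i_j)\big)(\bar y_{jt}-\rho).
\]
The first rule contributes zero to the last sum. The third contributes at most zero, by Jensen's inequality, because the expected cost is convex in the order. Evaluating the contribution of the second rule gives
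\begin{equation}\label{eq:Rt}
R_t\le C_t-\kappa\sum_j\Delta_j\min\{p_{jt},1-p_{jt}\}\,|\bar y_{jt}-\rho|.
\end{equation}

\medskip\noindent\textbf{Step 2: An information bound.} Let $\Ent$ be the binary entropy, and let $\iota_{jt}=\Ent(p_{jt})-\E_t[\Ent(p_{j,t+1})]\ge0$. Then $\E\sum_t\iota_{jt}\le\log2$. We claim that if $Y\in[-1,1]$ is a function of the history and of $\min\{i_j,d_t\}$, and $p_{jt}>0$, then
\begin{equation}\label{eq:info}
\Cov_t(U_j,Y)^2\le\frac4\kappa\min\Big\{1,\frac{\E_t[Y^2]}{p_{jt}}\Big\}\,\iota_{jt}.
\end{equation}
If $p_{jt}=0$ the covariance is zero. Let $Q$ be the posterior law of $\min\{i_j,d_t\}$, and let $P$ be its posterior law given $U_j=1$. This variable is revealed when $I_t\ge i_j$, which has probability at least $\kappa p_{jt}$. Since $\iota_{jt}$ is the conditional mutual information between $U_j$ and the order and sales of period $t$, we get $\iota_{jt}\ge\kappa p_{jt}^2\KL(P\|Q)$. Also $\Cov_t(U_j,Y)=p_{jt}(\E_PY-\E_QY)$. By the Cauchy--Schwarz inequality,
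\[
(\E_PY-\E_QY)^2\le2\big(\E_PY^2+\E_QY^2\big)\sum\big(\sqrt P-\sqrt Q\big)^2.
\]
The last sum is at most $\KL(P\|Q)$, and $\E_PY^2\le\E_t[Y^2]/p_{jt}$. This proves \eqref{eq:info}.

\medskip\noindent\textbf{Step 3: Reduction to one layer.} Call layer $j$ \emph{live} in period $t$ if $\eps<p_{js}<1-\eps^3$ for all $s\le t$, and \emph{settled} otherwise. Telescoping from the period in which it settles shows that the sum of $\iota_{jt}$ over the settled periods has expectation at most $\Ent(\eps)$. By \eqref{eq:info} and Cauchy--Schwarz, for any variables $Y_t$ as in Step~2,
\begin{equation}\label{eq:settled}
\E\sum_t\II{j\text{ is settled in period }t}\,|\Cov_t(U_j,Y_t)|=O\big(\sqrt{\Ent(\eps)T}\big).
\end{equation}

Let $a_t$ be the largest $j$ such that $p_{js}\ge1-\eps^3$ for some $s\le t$, with $a_t=0$ if there is none. By monotonicity in $j$, all layers $j\le a_t$ have reached this threshold and are settled. Moreover, if any layer is live, then layer $a_t+1$ is live. Define
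\[
Z_t=\max\{U,i_{a_t}\},\qquad x_t=\E_t[Z_t],\qquad x_t'=\E_{t+1}[Z_t].
\]
We have $x_t-m_t=\sum_{j\le a_t}\Delta_j(1-p_{jt})$. Each $p_{jt}$ is a martingale in $t$, so stopping it when it first reaches $1-\eps^3$ gives $\E[x_t-m_t]\le W\eps^3$.

We now set aside three kinds of periods, assigning each period to the first kind that applies.
\begin{itemize}
\item[(a)] Periods with $x_t-m_t>\eps^2$. By Markov's inequality their expected number is at most $W\eps T$. By \eqref{eq:info}, $\E\sum_tC_t^2=O(1)$. So they contribute $O(\sqrt{\eps T})$ to $\sum_t\E[R_t]$.
\item[(b)] Periods in which a live layer has $|\bar y_{jt}-\rho|>\eps^2$. Since $\Delta_j\ge1$, \eqref{eq:Rt} gives $R_t\le C_t-\kappa\eps^5\le C_t^2/(4\kappa\eps^5)$. They contribute $O(\eps^{-5})$.
\item[(c)] Periods with no live layer. By \eqref{eq:settled} they contribute $O(\sqrt{\Ent(\eps)T})$.
\end{itemize}
Call all other periods \emph{regular}. In a regular period, write $a=a_t$ and $Y_t=y_{a+1,t}$. Since $Z_t=i_a+\sum_{j>a}\Delta_jU_j$,
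\[
C_t=\Cov_t(Z_t,Y_t)+\sum_{j\le a}\Delta_j\Cov_t(U_j,y_{jt})+\sum_{j>a}\Delta_j\Cov_t(U_j,y_{jt}-Y_t).
\]
The terms of settled layers are covered by \eqref{eq:settled}. For a live layer $j$, we have $p_{jt}>\eps$ and $\E_t[(y_{jt}-Y_t)^2]\le\bar y_{a+1,t}-\bar y_{jt}\le2\eps^2$. By \eqref{eq:info} its squared covariance is at most $8\eps\,\iota_{jt}/\kappa$, so these terms contribute $O(\sqrt{\eps T})$. As $\eps\le\Ent(\eps)$, we conclude that
\begin{equation}\label{eq:reduce}
\sum_t\E[R_t]\le\E\sum_{t\text{ regular}}\Cov_t(Z_t,Y_t)+O\big(\sqrt{\Ent(\eps)T}\big)+O(\eps^{-5}).
\end{equation}

\medskip\noindent\textbf{Step 4: Regular periods.} By (ii), each $H_a$ is concave. We first show that there is $w_0>0$ such that
\begin{equation}\label{eq:fenchel}
w(x'-x)\le H_a(x)+H_a'(x)(x'-x)-H_a(x')+\frac{1+\eps}2\,w^2H_a(x)r_a(x)
\end{equation}
for all $a<n$, $x\in[i_a+\eps,i_n-\eps^3]$, $x'\in[i_a,i_n]$, and $|w|\le w_0$. Let $B(u)=H_a(x)+H_a'(x)u-H_a(x+u)$. The function $H_ar_a$ is continuous and positive on $(i_a,i_n)$. So by (ii) and compactness there is $u_0>0$, independent of $a$ and $x$, with
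\[
B(u)\ge\frac{u^2}{2(1+\eps)H_a(x)r_a(x)},\qquad|u|\le u_0.
\]
This gives \eqref{eq:fenchel} when $|x'-x|\le u_0$. For $|u|>u_0$, convexity of $B$ gives $B(u)\ge w_0|u|$ with a uniform $w_0>0$, and \eqref{eq:fenchel} holds again.

In a regular period layer $a+1$ is live, so $x_t\in[i_a+\eps,i_n-\eps^3]$. Also $m_t-i_a\ge x_t-i_a-\eps^2\ge(1-\eps)(x_t-i_a)$. The third ordering rule therefore ensures that
\[
q_t:=\P_t(I_t>i_a)\ge(1-2\kappa)(1-\eps)\,r_a(x_t),
\]
which is bounded below by a constant depending only on $\I,\kappa,\eps$. The conditional variance of $Y_t$ is at most $\bar y_{a+1,t}(1-\bar y_{a+1,t})\le\sigma^2+\eps^2$. Define
\[
\bar\sigma^2=\frac{(1+\eps)(\sigma^2+\eps^2)}{(1-2\kappa)(1-\eps)},\qquad\nu_{t-1}=\nu_t+\frac{\bar\sigma^2}{2\nu_t}\quad(t=T,\dots,1).
\]
We take $\nu_T$ to be a constant, independent of $T$ and of the prior, so large that $q_t\nu_T\ge1/w_0$ in regular periods and $\bar\sigma^2\le4\eps\nu_T^2$. Then $\nu_0^2\le\nu_T^2+(1+\eps)\bar\sigma^2T$.

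Following the argument of \cite{ZL}, apply \eqref{eq:fenchel} with $x=x_t$, $x'=x_t'$, and
\[
w=\frac{\II{I_t>i_a}\,(Y_t-\E_t[Y_t])}{q_t\nu_t}.
\]
This variable is known at the end of period $t$, so $\E_t[w(x_t'-x_t)]=\E_t[w(Z_t-x_t)]=\Cov_t(Z_t,Y_t)/\nu_t$. Also $\E_t[x_t']=x_t$ and $\E_t[w^2]\le(\sigma^2+\eps^2)/(q_t\nu_t^2)$. Taking expectations yields
\begin{equation}\label{eq:drift}
\Cov_t(Z_t,Y_t)\le\nu_{t-1}H_{a_t}(x_t)-\nu_t\E_t[H_{a_t}(x_t')].
\end{equation}

\medskip\noindent\textbf{Step 5: Summation.} Put $H_n(i_n)=0$. The right-hand side of \eqref{eq:drift} is nonnegative in every period, by concavity, so we may sum it over all $t$. If $a_{t+1}=a_t$, then $x_{t+1}=x_t'$. If $a_{t+1}>a_t$, then $p_{j,t+1}\ge1-\eps^3$ for all $j\le a_{t+1}$, so $0\le x_{t+1}-x_t'\le W\eps^3$. In that case (i) gives
\[
H_{a_{t+1}}(x_{t+1})\le H_{a_t}(x_{t+1})\le H_{a_t}(x_t')+\omega(W\eps^3),
\]
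where $\omega$ is a common modulus of continuity of the $H_a$. The index $a_t$ increases at most $n$ times. Telescoping, we find
\[
\E\sum_{t\text{ regular}}\Cov_t(Z_t,Y_t)\le\nu_0\big(\max H_0+n\,\omega(W\eps^3)\big).
\]
Insert this in \eqref{eq:reduce} and divide by $\sigma\sqrt T$. Letting $T\to\infty$, then $\eps\to0$, and then $\kappa\to0$ proves the lemma. \qed

\subsection*{Proof of Theorem \ref{thm:upper}}

Conditions (i) and (ii) of Lemma~\ref{lem:ver} are unchanged if the levels are translated, or if the levels and the values of the $H_a$ are scaled by a common factor. So we construct the functions in units where $i_0=0$ and $\Delta=1$. Then $i_n=W$, and $W$ is large.

Let $\Phi$ be the standard normal distribution function, and let $\gamma=\Phi'\circ\Phi^{-1}$, with $\gamma(0)=\gamma(1)=0$. This function is concave and symmetric about $1/2$, with $\gamma'=-\Phi^{-1}$, $\gamma\gamma''=-1$, and maximum $1/\sqrt{2\pi}$. Define
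\[
\alpha=\frac{1+\zeta/2}2\cdot\frac{\log\log W}{\log W},\qquad\alpha'=\frac2{\log W},\qquad A=W+\alpha+\alpha',\qquad g(x)=A\,\gamma\Big(\frac{x+\alpha}A\Big).
\]
Then $gg''=-1$ and $g(-\alpha)=g(W+\alpha')=0$. Let $\Lambda=g'(1)=-\Phi^{-1}((1+\alpha)/A)$. Since $\Lambda^2\sim2\log W$, for large $W$ we have
\[
\alpha'\le\alpha\le1,\qquad\Lambda\ge3,\qquad\Lambda^2\alpha'\ge2,\qquad\Lambda^2\alpha\ge1+\log(1+\Lambda^2).
\]
By symmetry $-g'(W-1)\ge\Lambda$. Concavity now gives, for $z\in[0,1]$,
\begin{equation}\label{eq:g}
g(z)\ge\Lambda(z+\alpha),\qquad g(W-z)\ge\Lambda z+\frac2\Lambda,\qquad g\ge\Lambda+\frac2\Lambda\ \text{ on }[1,W-1].
\end{equation}

Next we define a correction near the lower end. Let $\psi(z)=\Lambda z+1/\Lambda$, and let
\[
P(z)=\int_z^1\frac{u-z}{u\,\psi(u)}\,du\quad(0\le z\le1),\qquad P(z)=0\quad(z\ge1).
\]
The function $P$ is continuous, convex, and nonincreasing. It is $C^1$ on $(0,\infty)$, with $P''(z)=1/(z\psi(z))$ on $(0,1)$. Its largest value is $P(0)=\log(1+\Lambda^2)/\Lambda\le1$. On $[0,1]$,
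\begin{equation}\label{eq:P}
\psi(z)+P(z)\le\Lambda(z+\alpha)\qquad\text{and}\qquad\psi(z)+P(z)\le\Lambda+\frac1\Lambda.
\end{equation}
The first bound follows from $\psi(0)+P(0)\le\Lambda\alpha$. The second holds at $z=0$ and $z=1$, and hence everywhere by convexity. For $a<n$, set
\[
H_a(x)=\begin{cases}g(x)-P(x-i_a),&i_a\le W-2,\\[2pt]2\sqrt{(x-i_a)(W-x)},&i_a>W-2.\end{cases}
\]

We first check (ii), writing $z=x-i_a$. Suppose that $i_a\le W-2$. For $z>1$ we have $H_a=g$ and $r_a=1$, so (ii) holds with equality. For $z\le1$ we have $z\le x\le W-1$, and \eqref{eq:g} and \eqref{eq:P} give $H_a(x)\ge\psi(z)$. Therefore, for $0<z<1$,
\[
-H_aH_a''\ge\psi(z)P''(z)=\frac1z\ge\frac1{r_a(x)},
\]
where the last step uses $\Delta_{a+1}\le1$. Suppose instead that $w=W-i_a<2$. Direct differentiation gives
\[
-H_aH_a''=\frac{w^2}{z(w-z)}\ge\frac wz\ge\max\Big\{1,\frac{\Delta_{a+1}}z\Big\}=\frac1{r_a(x)}.
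\]

Condition (i) is clear when $H_a$ and $H_{a'}$ are given by the same formula. Let $i_a\le W-2<i_{a'}$ and $x\in[i_{a'},W]$. If $x\ge W-1$, then
\[
H_{a'}(x)\le2\sqrt{2(W-x)}\le\Lambda(W-x)+\frac2\Lambda\le g(x)=H_a(x).
\]
If $x<W-1$, then $H_{a'}(x)\le2\le\Lambda-1\le g(x)-P(0)\le H_a(x)$.

So Lemma~\ref{lem:ver} applies, with $\max H_0\le A/\sqrt{2\pi}$. Returning to the original units and subtracting the limit of $V_T/\sqrt{hbT}$ from Lemma~\ref{lem:full}, we obtain $\overline\Gamma\le\Delta(\alpha+\alpha')/\sqrt{2\pi}$. Since $\alpha'=o(\alpha)$ as $W/\Delta\to\infty$, this is the claimed bound. \qed

\end{document}
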